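\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\bits}{\{\pm1\}}
\newcommand{\Dec}{\mathsf{Dec}}
\newcommand{\HAM}{\mathsf{HAM}}
\newcommand{\splice}{\mathsf{splice}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of the Exponential Lower Bound for\\
Binary 2-query Relaxed Locally Decodable Codes\\
with Perfect Completeness}
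\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Relaxed Locally Decodable Code (RLDC) encodes $n$ message bits into $m$
codeword bits so that each message bit can be read with a few queries, by a
decoder that may abort if the word is corrupted. Block, Blocki, Cheng,
Grigorescu, Li, Zheng, and Zhu proved that $m=2^{\Omega_{\delta,\eps}(n)}$ for
every binary RLDC with a perfectly complete, possibly adaptive, $2$-query
decoder that errs with probability at most $1/2-\eps$ under a $\delta$ fraction
of corruptions.

We give a short, self-contained proof of their theorem, in the explicit form
$m+1\ge\exp(\delta^2\eps^2n/32)$. One observation replaces their analysis of
fixable bits, their random restriction, and their separate treatment of
adaptivity: if two independent random codewords with the same $i$-th message
bit are spliced along any fixed set of positions, the decoder still outputs
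that bit with probability at least $1/2$.
\end{abstract}

\section{Introduction}

A Locally Decodable Code (LDC) \cite{KT00} allows any one bit of a message to
be recovered from a few positions of a corrupted codeword. With two queries
this is expensive: Kerenidis and de Wolf \cite{KW04} showed that binary
$2$-query LDCs have exponential length. Ben-Sasson, Goldreich, Harsha, Sudan,
and Vadhan \cite{BGHSV06} proposed letting the decoder answer $\bot$ on
corrupted words, and constructed such relaxed codes of polynomial length with a
constant number of queries. We use the following definition, writing bits as
$\pm1$ throughout.

\begin{definition}\label{def:rldc}
A code $C\colon\bits^n\to\bits^m$ is a \emph{$(q,\delta,\alpha)$-RLDC} if some
randomized decoder $\Dec(i,\by)$, making at most $q$ possibly adaptive queries
to $\by\in\bits^m$ and returning a value in $\{1,-1,\bot\}$, satisfies the
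following for all $i\in[n]$ and $\bx\in\bits^n$.
\begin{enumerate}
\item (Perfect completeness.) $\Pr[\Dec(i,C(\bx))=x_i]=1$.
\item (Relaxed decoding.) $\Pr[\Dec(i,\by)\in\{x_i,\bot\}]\ge\alpha$ whenever
the Hamming distance $\HAM(\by,C(\bx))$ is at most
$\delta m$.\footnote{The wording in \cite{BBC26} calls the nearby codeword
unique. As in the proofs there, the condition applies to every pair $\bx,\by$
with $\HAM(\by,C(\bx))\le\delta m$.}
\end{enumerate}
\end{definition}

Gur and Lachish \cite{GL21} asked whether the exponential bound for two queries
survives this relaxation. Block, Blocki, Cheng, Grigorescu, Li, Zheng, and Zhu
\cite{BBC26} proved that it does. They study the codeword bits that are
\emph{fixable}, that is, made constant by setting a single message bit. They
classify the decoder's behavior according to which of its queries are fixable,
and they make fixable bits rare by a random restriction and a double count.
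Adaptive decoders need a further case analysis. The outcome is a $2$-query LDC,
to which they apply \cite{KW04}.

\subsection{Our Results}

We give a simpler proof of the theorem of Block et al., under the same
hypotheses.

\begin{theorem}\label{thm:main}
Let $\delta\in(0,1]$ and $\eps\in(0,1/2]$, and let $C\colon\bits^n\to\bits^m$
be a $(2,\delta,1/2+\eps)$-RLDC, with a perfectly complete and possibly
adaptive decoder. Then
\[
  m+1\ \ge\ \exp\bigl(\delta^2\eps^2n/32\bigr).
\]
In particular, $m=2^{\Omega_{\delta,\eps}(n)}$.
\end{theorem}

Our contribution is the proof of the next proposition. It turns the relaxed
decoder into one that never aborts, favors no position, and has an advantage on
the uncorrupted encoding of a random message. For a decision tree $D$, let
$V(D)$ be the set of positions labeling its internal nodes.

\begin{proposition}\label{prop:smooth}
Let $C$ be as in Theorem~\ref{thm:main}. For every $i\in[n]$ there is a random
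decision tree $D_i$, of depth at most $2$ and with outputs in $\bits$, such
that
\begin{enumerate}
\item (Smoothness.) $\Pr[j\in V(D_i)]\le 3/(\delta m)$ for every $j\in[m]$; and
\item (Advantage.) $\E[x_i\,D_i(C(\bx))]\ge\eps$, where $\bx\in\bits^n$ is
uniform and independent of $D_i$.
\end{enumerate}
\end{proposition}

Decoders of this kind are known to force exponential length. We include a short
proof of that fact, so the paper relies on no earlier lower bound.

\subsection{Technical Overview}

\paragraph{The New Decoder.}
Call a position \emph{heavy} if it appears too often in the decision tree of
$\Dec(i,\cdot)$. There are at most $\delta m$ of these. The decoder $D_i$ runs
$\Dec(i,\cdot)$, but answers the heavy queries itself, from the encoding of a
random message whose $i$-th bit is $1$. It reports $\bot$ as $-1$.

\paragraph{Why It Has an Advantage.}
Run $D_i$ on $C(\bx)$ for a random $\bx$. If $x_i=-1$, the substituted answers
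amount to a permitted corruption, so the output is $1$ with probability at most
$1/2-\eps$. If $x_i=1$, then $\Dec$ is reading a splice of two independent,
identically distributed codewords. With probability at least $1/2$ they agree
at the first query. In that case both answers are consistent with whichever
codeword supplies the second answer, and perfect completeness forces the output
$1$. It does not matter how the second query was chosen, so adaptivity needs no
separate argument.

\paragraph{From Advantage to Length.}
The expected output of a smooth depth-$2$ tree is a quadratic form of bounded
norm. We thus get $n$ matrices of dimension $m+1$ whose randomly signed sum has
expected top eigenvalue $\Omega(n)$. A trace computation shows that the
dimension must be exponential.

\subsection{Open Questions}

Our argument needs the probability of a wrong answer to be below $1/2$, and we
do not know whether the exponential bound holds for every constant error below
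$1$. Block et al.\ also ask about imperfect completeness.
Remark~\ref{rem:imperfect} handles completeness $c$ and error $s<c^2/2$. This
range does not include the original parameters $c=2/3$, $s=1/3$ of
\cite{BGHSV06}.

\subsection{Other Related Work}

\paragraph{From Relaxed to Standard Decoders.}
Removing heavy positions to obtain a smooth decoder is due to Katz and Trevisan
\cite{KT00}. Block et al.\ \cite{BBC26} already overwrite part of the word with
another codeword, namely the fixable positions. Closest to our construction is
the work of Grigorescu, Kumar, Manohar, and Mon \cite{GKMM25}, who copy the
heavy positions from a random codeword. They show that binary \emph{linear}
$q$-query RLDCs with error below $2^{-\lfloor q/2\rfloor}$ are LDCs, by an
analysis that depends on linearity. Cheng, Li, and Mao \cite{CLM26} treat
nonlinear codes by resampling the heavy positions. Their main theorem assumes a
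non-adaptive decoder with error below $2^{-q}$, which is $1/4$ for two queries.
What we add is the collision argument of Lemma~\ref{lem:splice}, which reaches
the threshold $1/2$ for nonlinear codes and adaptive $2$-query decoders.

These three papers obtain LDCs that work for every message. We obtain, and
need, only a guarantee on average over the message, as in the average-case
smooth codes of Bri\"et, Dvir, and Gopi \cite{BDG16}.

\paragraph{Lower Bounds.}
We claim no novelty for Section~\ref{sec:length}. It is a version of the known
matrix proof of the bound of \cite{KW04}; see \cite{BRW08}, and \cite{AD21} for
a proof through the non-commutative Khintchine inequality.
Lemma~\ref{lem:trace} is essentially Nayak's bound for quantum random access
codes \cite{Nay99}. We prove it by the trace exponential method (see
\cite{Tro15}) and a termwise comparison with scalars in the style of
Tomczak-Jaegermann \cite{TJ74}.

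\section{Preliminaries}

Let $[n]=\{1,\dots,n\}$. For $H\subseteq[m]$ and $\bu,\bv\in\bits^m$, the
string $\splice_H(\bu,\bv)$ agrees with $\bu$ on $H$ and with $\bv$ outside
$H$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator
norm of a matrix. For real symmetric $A$ we have
$\|A\|=\max_{\|\bw\|=1}|\bw^{\top}A\bw|$.

Once its coins are fixed, a $2$-query decoder $\Dec(i,\cdot)$ is a decision
tree $T$ of depth at most $2$. Such a tree has at most three internal nodes, so
$|V(T)|\le3$. We therefore view $\Dec(i,\cdot)$ as a distribution over finitely
many trees. By perfect completeness, each tree $T$ in its support satisfies
$T(C(\bx))=x_i$ for all $\bx$.

\section{The Lower Bound for 2-Query RLDCs}

\subsection{From Relaxed Decoders to Smooth Decoders}

\begin{lemma}\label{lem:splice}
Fix a decision tree $T$ of depth at most $2$ and a set $H\subseteq[m]$. Let
$\bu,\bv\in\bits^m$ be independent samples from a distribution on whose support
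$T$ outputs $1$. Then
\[
  \Pr\bigl[T(\splice_H(\bu,\bv))=1\bigr]\ \ge\ 1/2 .
\]
\end{lemma}

\begin{proof}
This is trivial if $T$ makes no query. Otherwise let $j$ be its first query,
and let $p=\Pr[u_j=1]$. Then $u_j=v_j$ with probability $p^2+(1-p)^2\ge1/2$.
When this happens, the first answer from the splice agrees with both $\bu$ and
$\bv$. The second answer, if there is one, agrees with at least one of them. So
$T$ follows the same path on the splice as on one of $\bu,\bv$, and outputs
$1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:smooth}]
Let $T$ be the random tree of $\Dec(i,\cdot)$, and define the fixed set
\[
  H=\{j\in[m] : \Pr[j\in V(T)]>3/(\delta m)\}.
\]
Since $\sum_j\Pr[j\in V(T)]\le3$, we have $|H|\le\delta m$. Independently of
$T$, choose $\bx'$ uniformly among the messages with $x'_i=1$, and put
\[
  D_i(\by)=
  \begin{cases}
    \phantom{-}1 & \text{if } T\bigl(\splice_H(C(\bx'),\by)\bigr)=1,\\
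    -1 & \text{otherwise.}
  \end{cases}
\]
As a tree, $D_i$ is $T$ with the answers in $H$ hardwired and with $\bot$
relabeled as $-1$. Hence $V(D_i)\subseteq V(T)\setminus H$, which gives
smoothness.

For $b\in\bits$, let $P_b=\Pr[D_i(C(\bx))=1\mid x_i=b]$. Given $x_i=1$, the
codewords $C(\bx')$ and $C(\bx)$ are independent and identically distributed,
and $T$ outputs $1$ on both by perfect completeness. Applying
Lemma~\ref{lem:splice} for each value of $T$ gives $P_1\ge1/2$. The splice is
always within distance $|H|\le\delta m$ of $C(\bx)$, so relaxed decoding gives
$P_{-1}\le1/2-\eps$. Therefore
\[
  \E[x_i\,D_i(C(\bx))]
  =\tfrac12(2P_1-1)-\tfrac12(2P_{-1}-1)=P_1-P_{-1}\ \ge\ \eps. \qedhere
\]
\end{proof}

\subsection{From Smooth Decoders to Exponential Length}\label{sec:length}

We first express a smooth decoder as a quadratic form.

\begin{lemma}\label{lem:form}
Let $K>0$, and let $D$ be a random decision tree of depth at most $2$, with
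outputs in $\bits$, such that $\Pr[j\in V(D)]\le K/m$ for all $j\in[m]$. Put
$\bw(\by)=(1,\sqrt{K/m}\,\by)\in\mathbb{R}^{m+1}$. Then there is a real
symmetric matrix $A$ with $\|A\|\le1$ such that
\[
  \E[D(\by)]=\bw(\by)^{\top}A\,\bw(\by)\qquad\text{for all }\by\in\bits^m .
\]
\end{lemma}

\begin{proof}
Fix a value of $D$ and set $y_0=1$. Each subtree below the root computes
$\pm y_k$ for some $k\in V(D)\cup\{0\}$. Hence $D(\by)=Q_D(1,\by)$ for a
quadratic form
\[
  Q_D(z_0,\dots,z_m)=\pm\frac{z_0+z_j}{2}\,z_k\ \pm\ \frac{z_0-z_j}{2}\,z_\ell ,
  \qquad j,k,\ell\in V(D)\cup\{0\},
\]
with a suitable choice of the two signs. Here $j$ is the first query, and
$j=k=\ell=0$ if there is none. For real $\bz$ we have
$\frac12|z_0+z_j|+\frac12|z_0-z_j|=\max(|z_0|,|z_j|)$, so
\[
  |Q_D(\bz)|\ \le\ \max(|z_0|,|z_j|)\cdot\max(|z_k|,|z_\ell|)
  \ \le\ z_0^2+\sum_{t\in V(D)}z_t^2 .
\]
Averaging over $D$ gives $|\E Q_D(\bz)|\le z_0^2+\frac Km\sum_{t=1}^m z_t^2$.
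In the variables $w_0=z_0$ and $w_t=\sqrt{K/m}\,z_t$ for $t\in[m]$, write
$\E Q_D(\bz)=\bw^{\top}A\bw$ with $A$ symmetric. The inequality becomes
$|\bw^{\top}A\bw|\le\|\bw\|^2$ for all $\bw$, so $\|A\|\le1$.
\end{proof}

The next lemma bounds the dimension of such forms.

\begin{lemma}\label{lem:trace}
Let $A_1,\dots,A_n$ be real symmetric $d\times d$ matrices of norm at most $1$,
and let $\eta>0$. Suppose that unit vectors $\bv_{\bx}\in\mathbb{R}^d$ satisfy
$\E[x_i\,\bv_{\bx}^{\top}A_i\bv_{\bx}]\ge\eta$ for every $i$, where
$\bx\in\bits^n$ is uniform. Then $d\ge\exp(\eta^2n/2)$.
\end{lemma}

\begin{proof}
Let $M_{\bx}=\eta\sum_ix_iA_i$. Its largest eigenvalue is at least
$\bv_{\bx}^{\top}M_{\bx}\bv_{\bx}$, so by Jensen's inequality
\[
  \E\tr\exp(M_{\bx})\ \ge\ \E\exp\bigl(\bv_{\bx}^{\top}M_{\bx}\bv_{\bx}\bigr)
  \ \ge\ \exp(\eta^2n).
\]
On the other hand, expanding the exponential gives
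\[
  \E\tr\exp(M_{\bx})=\sum_{r\ge0}\frac{\eta^r}{r!}\sum_{i_1,\dots,i_r\in[n]}
  \E[x_{i_1}\cdots x_{i_r}]\,\tr(A_{i_1}\cdots A_{i_r}).
\]
Each expectation on the right is $0$ or $1$. Each trace is at most $d$, because
the product has norm at most $1$. Replacing every trace by $d$ yields
\[
  \E\tr\exp(M_{\bx})\ \le\ d\,\E\exp\Bigl(\eta\sum_ix_i\Bigr)
  =d\,(\cosh\eta)^n\ \le\ d\exp(\eta^2n/2).
\]
The two bounds together prove the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take the trees $D_i$ of Proposition~\ref{prop:smooth}, and let $A_i$ be their
matrices from Lemma~\ref{lem:form} with $K=3/\delta$. Since
$\|\bw(\by)\|^2=1+K$ for all $\by\in\bits^m$, the vectors
$\bv_{\bx}=\bw(C(\bx))/\sqrt{1+K}$ have unit length. For every $i$,
\[
  \E[x_i\,\bv_{\bx}^{\top}A_i\bv_{\bx}]
  =\frac{\E[x_i\,D_i(C(\bx))]}{1+K}
  \ \ge\ \frac{\eps}{1+3/\delta}\ \ge\ \frac{\delta\eps}{4}.
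\]
Lemma~\ref{lem:trace} with $d=m+1$ and $\eta=\delta\eps/4$ gives
$m+1\ge\exp(\delta^2\eps^2n/32)$.
\end{proof}

\begin{remark}[Imperfect completeness]\label{rem:imperfect}
Suppose instead that the $2$-query decoder is correct with probability at least
$c$ on every codeword, and outputs the wrong bit with probability at most
$s<c^2/2$ on every word within distance $\delta m$. Then the same bound holds
with $\eps=c^2/2-s$.

Indeed, $P_{-1}\le s$ as before, so it suffices to show $P_1\ge c^2/2$.
Condition on $x_i=1$, and write $\bu=C(\bx')$ and $\bv=C(\bx)$. Fix $T$ with
first query $j$, and let $p_a=\Pr[u_j=a,\ T(\bu)=1]$ and
$c_T=\Pr[T(\bu)=1]=p_1+p_{-1}$. By the path argument of
Lemma~\ref{lem:splice}, $T$ outputs $1$ on the splice whenever $u_j=v_j$ and
$T(\bu)=T(\bv)=1$. It therefore does so with probability at least
$p_1^2+p_{-1}^2\ge c_T^2/2$. The bound $c_T^2/2$ is trivial if $T$ makes no
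query. Since $\E[c_T]\ge c$, convexity gives $P_1\ge c^2/2$.
\end{remark}

\end{document}
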